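# The Price of Decentralized Data: Minimax Rates for Training on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The D² algorithm showed that decentralized stochastic gradient descent can be made largely insensitive to the variance $\zeta^2$ among the workers' data. This paper asks the converse question: *how much must that variance cost, whatever the algorithm?* On a general network, the optimal nonconvex rate was known only for identical data, up to a logarithm, and for unrestricted data.

We determine it for every $\zeta$. Let $v(r)$ be the largest number of workers in a ball of radius $r$, and let the average objective be $L$-smooth with initial gap $\Delta$. On every connected graph, the best squared gradient norm that a randomized algorithm can guarantee in $T$ rounds is

$$\min_{r\ge1}\left\{\frac{L\Delta r}{T}+\frac{\sigma^2}{r\,v(r)}+\zeta^2\Big(\frac{n}{v(r)}-1\Big)\right\},$$

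up to universal constants and the trivial cap $L\Delta$. Here $n$ is the number of workers and $\sigma^2$ is the variance within each worker. On rings and tori the formula stays sharp, once it is below $L\Delta/\ln(2n)$, even if every local objective is $L$-smooth. We also extend the characterization, within a logarithm, to general convex measures of heterogeneity. The lower bounds use stochastic gradients that leave watermarks in the iterates, from which the objectives locate the workers that are making progress.

## 1 Introduction

A worker in a decentralized system has two reasons to wait for distant workers. Their samples reduce its gradient noise, and their data may differ from its own. Tang et al. (2018) measured these effects by the *inner variance* $\sigma^2$ and the *outer variance* $\zeta^2$. Their algorithm D² has a guarantee that depends on the outer variance only at the starting point.

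Such a guarantee does not tell us what the outer variance costs. Consider a ring with little gradient noise. Reaching squared gradient norm $\epsilon^2$ takes about $L\Delta/\epsilon^2$ rounds with identical data, and $n$ times as many with unrestricted data. One might expect the data to behave as identical once $\zeta\ll\epsilon$, because at any fixed point almost every worker then has an accurate gradient.

We show that this is false. Under the smoothness assumption of D², the optimal number of rounds on the ring, for small $\epsilon$, is of order

$$\frac{L\Delta}{\epsilon^2}\left(1+\frac{\sigma^2}{n\epsilon^2}+\frac{\sigma}{\epsilon}+n\min\Big\{1,\frac{\zeta^2}{\epsilon^2}\Big\}\right).\tag{1}$$

Behind (1) is a principle that holds on every network when only the average objective has a prescribed smoothness: training costs as much as estimating the average gradient $L\Delta/\epsilon^2$ times in succession.

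We study the problem

$$\min_{x\in\mathbb R^N}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),$$

where the $n\ge2$ workers form a connected undirected graph $G$, and only worker $i$ can draw stochastic gradients $g_i(x;\xi)$ of $f_i$.

**Definitions and notations.**

- $B(c,r)$ is the closed ball in the graph distance $\operatorname{dist}$, and $v(r)=\max_c|B(c,r)|$.
- The doubling dimension $d$ is the least positive integer such that every ball can be covered by $2^d$ balls of half its radius. It is at most $\lceil\log_2n\rceil$, and it is bounded on tori of fixed dimension.
- $Y(x)$ is the matrix whose $i$th column is $\nabla f_i(x)-\nabla f(x)$.
- $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-one vector, and $\alpha:=L\Delta/T$.
- $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Organization.** Section 2 reviews earlier work, and Section 3 gives the model and the two known cases. Section 4 describes an optimal algorithm and the idea of the lower bounds. Section 5 states the results, and Section 6 concludes. All proofs are in the Supplemental Materials.

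## 2 Related work

**Algorithms for decentralized data.** The rate of decentralized SGD depends on $\zeta$ (Lian et al., 2017; Koloskova et al., 2020; Takezawa et al., 2026). D² and gradient tracking need no global bound on it (Tang et al., 2018; Alghunaim and Yuan, 2022). Le Bars et al. (2023) and Dandi et al. (2022) use heterogeneity measures adapted to the topology. These results concern particular algorithms.

**Lower bounds.** Arjevani and Shamir (2015) and Scaman et al. (2017) split a chain of coordinates between two groups of workers. Lu and De Sa (2021) and Yuan et al. (2022) use this method for nonconvex problems on selected graphs, with unrestricted heterogeneity.

The closest work is Tyurin and Richtárik (2024), who treat identical and unrestricted data on arbitrary networks. Tyurin (2026a) treats the same two cases under bandwidth limits. Patel et al. (2022) give lower bounds involving $\zeta$ in the server model. Tyurin (2026b) shows that similarity does not help asynchronous strongly convex optimization at very high accuracy. We know of no earlier matching bounds for intermediate $\zeta$, even on the ring.

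**Proof techniques.** The chain function, random rotation and soft projection come from Carmon et al. (2020). Masking the next coordinate by Bernoulli noise comes from Arjevani et al. (2023), and Tyurin (2025) also uses a chain in which progress requires many coordinates. We describe information flow by a partial order, as in Woodworth et al. (2018).

The duality in Theorem 5 is in the style of Donoho (1994). Lemma 10 is a variant of padded decompositions (Gupta et al., 2003), and Lemma 11 uses the selection argument of Pliss (1972). Our watermarks are related in spirit to fingerprinting in adaptive data analysis (Steinke and Ullman, 2015). The new constructions are those of Lemmas 9 and 11.

## 3 Preliminary: decentralized algorithms and the two known cases

In each round $t=0,\dots,T-1$, every worker $i$ does the following:

1. It chooses a query point.
2. It receives a stochastic gradient there, computed from an independent sample.
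3. It exchanges arbitrary messages with its neighbors.

We refer to $(i,t)$ as a *call* and to its stochastic gradient as the *response*. Write $(j,s)\prec(i,t)$, and say that $(j,s)$ *precedes* $(i,t)$, if $s<t$ and $\operatorname{dist}(i,j)\le t-s$. This relation is transitive.

A query may be any measurable function of a shared random seed and the responses of the preceding calls. Our lower bounds allow the output $\hat x$ to depend on all responses. Our algorithm produces it at one worker.

The following result is not used in our proofs. It concerns *zero-respecting* algorithms, which use only coordinates revealed by earlier responses.

**Theorem 1** (Tyurin and Richtárik, 2024, with unit computation and edge times). *Let $f$ be $L$-smooth with initial gap $\Delta$, and let $\epsilon^2/(L\Delta)$ be below a universal constant. Write the optimal time for a zero-respecting algorithm to reach $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ as $\tau L\Delta/\epsilon^2$. For unrestricted data, $\tau\asymp\operatorname{diam}(G)+\sigma^2/(n\epsilon^2)$. For identical data,*

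$$\frac{\tau_0}{\ln(2n)}\lesssim\tau\lesssim\tau_0,\qquad \tau_0=\min_{r\ge1}\max\Big\{r,\frac{\sigma^2}{\epsilon^2v(r)}\Big\}.$$

## 4 The Ball SGD algorithm

The upper bounds are attained by minibatch SGD on one ball. Methods of this kind are standard, and our contribution is to show that they cannot be improved.

> **Algorithm 1: Ball SGD**
>
> **Input:** a center $c$, an integer $r\ge1$, and weights $w$ supported on $B(c,r)$ with $\mathbf 1^\top w=1$.
>
> Set $x_0=0$ and $S=\lfloor T/(3r)\rfloor+1$. For $s=0,\dots,S-2$:
>
> 1. Send $x_s$ from $c$ to $B(c,r)$ along a shortest-path tree.
> 2. Each worker $i$ in the ball averages $r$ stochastic gradients at $x_s$ to obtain $\bar g_i$.
> 3. Sum along the tree and set $x_{s+1}=x_s-\frac1L\sum_iw_i\bar g_i$.
>
> **Output:** a uniformly random point among $x_0,\dots,x_{S-1}$.

**Ball SGD trades delay against estimation error.** One step takes $3r$ rounds. With uniform weights on a largest ball, the mean squared error of its gradient estimate is at most

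$$V(r)=\frac{\sigma^2}{r\,v(r)}+\zeta^2\Big(\frac n{v(r)}-1\Big).\tag{2}$$

The second term describes the worst case, in which the disagreement is concentrated on the chosen ball.

**Why can no algorithm do better?** A small outer variance allows only a few workers to have bad gradients at any one point. An algorithm could try to avoid them by moving its model around the network, or by running copies everywhere. A lower bound must make the bad workers follow every copy.

We achieve this by adding a small private vector, a *watermark*, to each response. A point that has made progress must carry the watermarks of workers that contributed to it. If the progress was fast, these workers are nearby. The local objectives read the watermarks and hide the next descent direction from that neighborhood.

An $L$-smooth local objective cannot react strongly to a small watermark. In that case we amplify it over many steps. A faint mark shared by a large neighborhood triggers a stronger mark shared by a smaller one, until the mark is strong enough to stop progress.

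## 5 Theoretical guarantee

**Assumption 1.** Fix $L,\Delta,\sigma>0$ and $\zeta\ge0$.

1. **Smoothness:** each $f_i$ is differentiable, and $\nabla f$ is $L$-Lipschitz.
2. **Initial gap:** $f(0)-\inf f\le\Delta$.
3. **Inner variance:** $\mathbb E g_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|g_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i,x$.
4. **Outer variance:** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

Define

$$\mathcal E=\sup_N\ \inf_{\text{algorithms}}\ \sup_{\text{instances on }\mathbb R^N}\mathbb E\|\nabla f(\hat x)\|^2,\qquad \mathcal R=\min_{r\in\{1,2,\dots\}}\{\alpha r+V(r)\}.$$

**Theorem 2** (Minimax rate on every network). *Under Assumption 1, for every connected graph and every $T\ge1$,*

$$\mathcal E\asymp\min\{L\Delta,\mathcal R\}.$$

D² assumes in addition that every $\nabla f_i$ is $L$-Lipschitz, which makes old local gradients informative. Let $\mathcal E_{\rm loc}\le\mathcal E$ be the minimax error over this smaller class.

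**Theorem 3** (Smooth local objectives). *Suppose that $G$ is vertex-transitive, or that $G$ is arbitrary and $\mathcal R\ge4\zeta^2$. Then*

$$\min\Big\{\frac{L\Delta}{\ln(2n)},\frac{\mathcal R}{d^2}\Big\}\lesssim\mathcal E_{\rm loc}\lesssim\mathcal R.$$

**Corollary 4.** *On the $p$-dimensional torus with equal sides, if $\mathcal R\le L\Delta/\ln(2n)$, then both $\mathcal E$ and $\mathcal E_{\rm loc}$ are of order*

$$\alpha+\sigma\sqrt{\frac\alpha n}+\big(\sigma^2\alpha^{p+1}\big)^{\frac1{p+2}}+\min\Big\{n^{1/p}\alpha,\ \big(n\zeta^2\alpha^p\big)^{\frac1{p+1}}\Big\},$$

*with constants depending only on $p$. In particular, (1) holds on the ring whenever $\epsilon^2\ln(2n)/(L\Delta)$ is below a universal constant.*

The outer variance is only one measure of heterogeneity. Define a *heterogeneity model* to be a sequence of nonempty convex sets $\mathcal C_N\subset\{Y\in\mathbb R^{N\times n}:Y\mathbf 1=0\}$ such that $J\mathcal C_N\subset\mathcal C_{N'}$ for every $N'\times N$ matrix $J$ with $\|J\|\le1$. These sets are symmetric and contain $0$. Examples include:

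- a separate bound on each column of $Y$;
- a bound on $\|YW\|_F$ for a mixing matrix $W$;
- equality of the gradients within prescribed groups of workers.

For such a model, put $\operatorname{bias}(w)=\sup_{h\in\mathcal C_1}hw$ and

$$V(r)=\min_c\ \inf\Big\{\frac{\sigma^2\|w\|^2}{r}+\operatorname{bias}(w)^2:\ \operatorname{supp}w\subset B(c,r),\ \mathbf 1^\top w=1\Big\}.\tag{3}$$

For the outer variance, $\operatorname{bias}(w)^2=\zeta^2(n\|w\|^2-1)$, so (3) reduces to (2).

**Theorem 5** (Every heterogeneity model). *Replace item 4 of Assumption 1 by $Y(x)\in\mathcal C_N$ for all $x$, and define $\mathcal R$ using (3). On every connected graph,*

$$\min\{L\Delta,\mathcal R/d\}\lesssim\mathcal E\lesssim\min\{L\Delta,\mathcal R\}.$$

These results have several consequences.

**The two known cases.** At $\zeta=0$, Theorem 2 removes the logarithmic gap in Theorem 1. At both extremes it extends the lower bound to all randomized algorithms.

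**Small outer variance is costly.** By (2), accuracy $\epsilon^2$ calls for a ball containing a fraction of about $\zeta^2/(\zeta^2+\epsilon^2)$ of all workers. On a ring with $\sigma\le\epsilon$, the slowdown therefore begins at $\zeta\asymp\epsilon/\sqrt n$.

**Large outer variance costs nothing further.** The bound (1) stops growing at $\zeta=\epsilon$. Beyond this point, an optimal algorithm on the ring is insensitive to the outer variance.

**What variance reduction can gain.** In the range of Corollary 4, no use of stored gradients improves on Ball SGD by more than a constant factor. On bounded-degree expanders it can. Take $\zeta^2=L\Delta$, $T\ge\ln^2n$ and $\sigma^2\le\alpha$. Then $\mathcal R\gtrsim\alpha\ln n$, while D² attains $O(\alpha)$ by Theorem 2 of Tang et al. (2018). So the factor $d^2$ in Theorem 3 cannot be replaced by $o(d)$.

**Scope.** The lower bounds use high dimension and an oracle that returns no function values. They require $\sigma>0$, which may be arbitrarily small. In Theorems 2 and 5 the smoothness of the individual $f_i$ is unrestricted, as in Theorem 1. We do not determine $\mathcal E_{\rm loc}$ on non-transitive graphs when $\mathcal R<4\zeta^2$.

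## 6 Conclusion

The cost of decentralized data is governed by the growth of balls in the network. For a smooth average objective, one formula gives the minimax rate for every graph and all inner and outer variances. On rings and tori it is also the minimax rate under the assumptions of D². Whether the factor $d^2$ in Theorem 3 can be reduced to $d$, and whether the factor $d$ in Theorem 5 is needed, remain open.

# Supplemental Materials

Lemmas 6–10 apply to any heterogeneity model. Lemma 11 concerns the outer variance. The theorems are deduced at the end.

**Lemma 6.** $\mathcal E\le\min\{2L\Delta,6\mathcal R\}$.

*Proof.* Smoothness gives $\|\nabla f(0)\|^2\le2L\Delta$, so the output $0$ attains the first bound.

In Algorithm 1, the estimate $g=\sum_iw_i\bar g_i$ has variance at most $\sigma^2\|w\|^2/r$. Its bias $Y(x)w$ has norm at most $\operatorname{bias}(w)$, because $u^\top Y(x)\in\mathcal C_1$ for every unit vector $u$. Moreover,

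$$f(x-g/L)\le f(x)-\frac{\|\nabla f(x)\|^2}{2L}+\frac{\|g-\nabla f(x)\|^2}{2L}.$$

Sum this over $S\ge T/(3r)$ steps, of which the last is needed only in the analysis. We obtain $\mathbb E\|\nabla f(\hat x)\|^2\le6\alpha r+\sigma^2\|w\|^2/r+\operatorname{bias}(w)^2$. Now optimize over $c,r,w$. ∎

### Reduction to linear spans

A *template* consists of $C^2$ functions $f_i$ with bounded gradients on a Euclidean space $\mathbb R^m$, together with unbiased oracles $g_i$. The oracles must take finitely many values in total, and satisfy

$$\mathbb P[g_i(x;\xi)\ne g_i(x';\xi)]\le\Lambda\|x-x'\|\quad\text{for some }\Lambda<\infty.\tag{4}$$

An oracle that is uniformly bounded and uniformly Lipschitz in $x$ acquires both properties by *rounding*. In a fixed basis, replace each coordinate $h$ by $\delta\lfloor h/\delta+\vartheta\rfloor$, using the same uniform $\vartheta\in[0,1)$ for all coordinates. Rounding is unbiased, and its error tends to $0$ with $\delta$. It preserves zero coordinates and equalities between coordinates.

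A *span run* is any choice of queries in which each query lies in the span of the responses of the preceding calls. A template is *hard* if, with probability at least $1/2$ over the samples, every span run satisfies

$$\|\nabla f(x)+x/10\|\ge1/4\quad\text{for all }x\text{ in the span of all responses.}$$

**Lemma 7.** *Consider a hard template with $|f|\lesssim K$ and $\|\nabla^2f\|\lesssim1$. Suppose that its oracles have variance at most $\sigma^2/\lambda^2$ and that $\lambda Y(x)\in\mathcal C_m$ for all $x$. Then $\mathcal E\gtrsim\min\{\lambda^2,L\Delta/K\}$. If also $\|\nabla^2f_i\|\lesssim1$ for all $i$, the same bound holds for $\mathcal E_{\rm loc}$.*

*Proof.* Let $R=10(1+\sup_{i,x}\|\nabla f_i(x)\|)$. Take a smooth radial 1-Lipschitz map $\Pi$ on $\mathbb R^N$ that is the identity for $\|X\|\le R$, is bounded by $2R$, and has second derivative $O(1/R)$. For a uniformly random linear isometry $U:\mathbb R^m\to\mathbb R^N$, set

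$$\hat f_i(X)=f_i(U^\top\Pi(X))+\frac{\|X\|^2}{20},\qquad \hat g_i(X;\xi)=\nabla\Pi(X)^\top Ug_i(U^\top\Pi(X);\xi)+\frac X{10}.$$

The smoothness constants increase by $O(1)$, and the initial gap is $O(K)$. The noise and $Y$ are multiplied by a contraction.

Fix the algorithm's seed, and regard its output as a query preceded by all calls. Let $g_q$ be the template response at call $q$. By induction, the query $X_q$ is a fixed function of $(Ug_{q'})_{q'\prec q}$.

Evaluate that function at a deterministic tuple of possible responses, whose span is $E$. Given $U|_E$, the map $U|_{E^\perp}$ is a uniform isometry into $(UE)^\perp$. Hence the component of $U^\top\Pi(X_q)$ orthogonal to $E$ has expected squared norm at most $4R^2m/(N-m)$.

Now let $\bar x_q=U^\top\Pi(X_q)$ in the actual run, and let $x_q$ be its projection onto the span of the preceding template responses. The number of possible tuples is finite and independent of $N$. Summing over them gives $\mathbb E\|\bar x_q-x_q\|^2\to0$ as $N\to\infty$, uniformly over algorithms.

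Both points are independent of the sample at $q$. By (4), with probability tending to one, the $x_q$ form a span run with the same responses. So for large $N$, with probability at least $1/4$, the output $X$ satisfies $\|\nabla f(\bar x)+\bar x/10\|\ge1/5$, where $\bar x=U^\top\Pi(X)$.

If $\|X\|\le R$, this vector equals $U^\top\nabla\hat f(X)$. If $\|X\|>R$, then $\|\nabla\hat f(X)\|\ge1$ by the choice of $R$. Averaging over the seed, some $U$ gives $\mathbb E\|\nabla\hat f(X)\|^2\ge1/100$.

Finally, use the functions $(\lambda_1^2/L_1)\hat f_i(L_1X/\lambda_1)$, with $L_1$ and $\lambda_1^2$ small constant multiples of $L$ and $\min\{\lambda^2,L\Delta/K\}$. This multiplies gradients by $\lambda_1$ and meets all the assumptions. ∎

### A chain with wide links

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put

$$\chi(u)=\Psi(|u|),\qquad \phi(u)=\int_0^u(1-\chi(s/2))\,ds,\qquad \kappa(u)=\|\Psi'\|_\infty\operatorname{sgn}(u)\chi(u).$$

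Then $|\phi|\le1$, $\phi'=1$ on $[-\frac12,\frac12]$, and $\phi'=0$ outside $(-1,1)$. For $y\in\mathbb R^{K\times M}$ write $u=\sqrt M\,y$, and let $\bar\chi_k$ and $\bar\phi_k$ be the averages of $\chi(u_{k\omega})$ and $\phi(u_{k\omega})$ over $\omega\in[M]$. Define $A_0=1$, $A_k=\Psi(\bar\chi_k)$, and

$$F(y)=-\frac1M\sum_{k=1}^K\sum_{\omega=1}^M\big[A_{k-1}\phi(u_{k\omega})+\kappa(u_{k\omega})\big].$$

**Lemma 8.** *We have $|F|\lesssim K$, $\|\nabla^2F\|\lesssim1$ and $|\partial_{k\omega}F|\lesssim M^{-1/2}$. If $y_{k\omega}=0$, then $\partial_{k\omega}F=-A_{k-1}/\sqrt M$. If $y_K=0$, then $\|\nabla F(y)+y/10\|\ge1/2$.*

*Proof.* Each average over $\omega$ has bounded value, gradient and Hessian, uniformly in $M$. Each term of $F$ involves only two adjacent rows. This gives the first two bounds. With $\bar\phi_{K+1}=0$,

$$-\sqrt M\,\partial_{k\omega}F=A_{k-1}\phi'(u_{k\omega})+\big[\kappa'(u_{k\omega})+\Psi'(\bar\chi_k)\bar\phi_{k+1}\chi'(u_{k\omega})\big].$$

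The bracket is bounded, nonnegative, and zero at $u_{k\omega}=0$. This proves the next two claims.

If $y_K=0$, let $k$ be the first index with $\bar\chi_k<1/2$. Then $A_{k-1}=1$, and more than $M/2$ indices have $|u_{k\omega}|<1/2$. Each of them satisfies $\partial_{k\omega}F+y_{k\omega}/10\le-0.95/\sqrt M$. ∎

### Watermarks

In the next lemma, $b^j_i$ is the relative strength with which worker $i$ sees the next descent direction at a point marked by worker $j$.

**Lemma 9.** *Let $r\ge0$ be an integer and $\epsilon>0$. Suppose that row vectors $b^1,\dots,b^n$ satisfy $\epsilon(b^j-\mathbf 1^\top)\in\mathcal C_1$ and*

$$r\sum_{i\in B(c,r)}\ \max_{j\in B(c,r)}(\epsilon b^j_i)^2\le2\sigma^2\quad\text{for every }c.\tag{5}$$

*Then $\mathcal E\gtrsim\min\{L\Delta,\alpha(r+1),\epsilon^2\}$. If all $b^j=\mathbf 1^\top$, the bound also holds for $\mathcal E_{\rm loc}$.*

*Proof.* **Construction.** Let $K=2\lceil T/(r+1)\rceil+1$. Block $k$ of $x$ consists of $y_k\in\mathbb R^M$ and a watermark $z_k=(z_{kj})_{j\in[n]}$, with $z_{kj}\in\mathbb R^M$. We will choose a large $M$, then a small $\tau$, then a small $\eta$ and rounding step. Put

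$$\pi_{kj}=\Psi\Big(\frac{\|z_k\|^2}{\tau}\Big)\frac{\|z_{kj}\|^2}{\|z_k\|^2},\qquad \Theta_k=A_{k-1}\prod_{l\ge k}(1-A_l),$$

with $\pi_{kj}=0$ at $z_k=0$. Then $\sum_j\pi_{kj}\le1$, and $\sum_k\Theta_k\le1$ by telescoping.

Let $p_{ij}=\min\{1,(\epsilon b_i^j)^2/(32\sigma^2)\}$. A call by worker $i$ draws independent uniform $\theta_1,\dots,\theta_M\in[0,1)$ and sets $Z_{j\omega}=b_i^j\,1[\theta_\omega<p_{ij}]/p_{ij}$, read as $0$ if $p_{ij}=0$. This variable has mean $b_i^j$ and variance at most $32\sigma^2/\epsilon^2$. Define

$$F_i(x;\theta)=F(y)-\frac\eta M\sum_{k\ge2}\sum_{j,\omega}\Theta_k\,\pi_{k-1,j}\,(Z_{j\omega}-1)\,\phi(u_{k\omega}/\eta),\qquad f_i=\mathbb E F_i.$$

Each $b^j$ has mean one, so $f=F$. If all $b^j=\mathbf 1^\top$, then every $f_i=F$.

The oracle first rounds $\nabla F_i$. It then draws a uniform index $\iota\in[M]$ and a uniform sign. For each block $k$ in which the rounded vector is nonzero, it *stamps* coordinate $\iota$ of $z_{ki}$ by adding $\pm a$, where $a=\sigma/(\epsilon\sqrt K)$. This defines a template.

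**Variance and heterogeneity.** Writing $\mathbf e_{k\omega}$ for the coordinate vectors of $y$,

$$\nabla F_i=\nabla F-\frac1{\sqrt M}\sum_{k\ge2}\sum_{j,\omega}\Theta_k\pi_{k-1,j}(Z_{j\omega}-1)\phi'(u_{k\omega}/\eta)\,\mathbf e_{k\omega}+\text{remainder}.$$

For fixed $M$ and $\tau$, the remainder tends to $0$ uniformly as $\eta\to0$. Make the remainder and the rounding error together at most $\sigma/\epsilon$ in norm. The stamps also have total norm at most $\sigma/\epsilon$. By Minkowski's inequality, the oracle has standard deviation at most $(\sqrt{32}+2)\sigma/\epsilon<8\sigma/\epsilon$. Its values are bounded independently of $\tau$.

Similarly, $f_i=F+\sum_j(b_i^j-1)H_j$ for functions $H_j$ with $\sum_j\|\nabla H_j\|\le2$ when $\eta$ is small. Thus $Y=\sum_j\nabla H_j\,(b^j-\mathbf 1^\top)$, and convexity gives $(\epsilon/8)Y\in\mathcal C_m$. By Lemma 7 with $\lambda=\epsilon/8$, it remains to prove hardness.

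**The good event.** For large $M$, the following both hold with probability at least $1/2$.

1. The $nT$ indices $\iota$ are distinct.
2. For every call $(c,t)$, at most $M/8$ indices $\omega$ satisfy $\theta_\omega<\max_{j\in B(c,r)}p_{ij}$ at some call $(i,s)$ with $i\in B(c,r)$ and $t-r\le s<t$.

Indeed, by (5) each $\omega$ has the property in item 2 with probability at most $1/16$, independently of the others.

Fix a span run on this event. Let $T_0=0$, and let $T_k$ be the first round in which some query has $A_l>0$ for some $l\ge k$, or $\infty$ if there is none. If a query vanishes on blocks $\ge k$ and has $A_{k-1}=0$, its response also vanishes on those blocks. By induction,

$$\text{responses before round }T_{k-1}\text{ vanish on blocks }\ge k.\tag{6}$$

**Watermarks cannot be forged or erased.** The function $F_i$ depends on each $z$-coordinate through its square. So a $z$-coordinate that is zero in a query is zero in the response, unless that call stamps it. Consequently a query is nonzero in a $z$-coordinate only if a preceding call stamped it. By (6), if $\pi_{kj}>0$ at a query, then worker $j$ made a preceding call in a round $\ge T_{k-1}$.

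List chronologically the responses that are nonzero in block $k$. Their entries at their stamped coordinates form a triangular matrix with diagonal $\pm a$. Its entries are bounded independently of $\tau$, and its size is at most $nT$. Hence every linear combination of responses satisfies $\|y_k\|\le\Gamma\|z_k\|$, with $\Gamma$ independent of $\tau$ and of the run.

If $A_k>0$, more than $M/4$ indices have $|u_{k\omega}|>1/4$, so $\|y_k\|\ge1/8$. Choosing $\tau=(8\Gamma)^{-2}$, every query satisfies

$$A_k>0\ \Longrightarrow\ \textstyle\sum_j\pi_{kj}=1.\tag{7}$$

**Two links take more than $r$ rounds.** Suppose that $1\le k<K$ and that $t=T_{k+1}$ is finite and at most $T_{k-1}+r$. By (6), queries in round $t$ vanish on blocks beyond $k+1$. So some call $(c,t)$ has $A_{k+1}>0$, and more than $M/4$ coordinates $y_{k+1,\omega}$ of its query are nonzero.

For each such $\omega$, take an earliest call $(i,s)\prec(c,t)$ whose response is nonzero in that coordinate. Its query is zero there. By (6), $t-r\le s<t$, so $i\in B(c,r)$. Since $s<T_{k+1}$, its query has $\Theta_{k+1}=A_k$. By Lemma 8 and (7), the coordinate before rounding equals

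$$-\frac{A_k}{\sqrt M}\Big(1+\sum_j\pi_{kj}(Z_{j\omega}-1)\Big)=-\frac{A_k}{\sqrt M}\sum_j\pi_{kj}Z_{j\omega}.$$

Hence $\theta_\omega<p_{ij}$ for some $j$ with $\pi_{kj}>0$. This worker made a call preceding $(c,t)$ in a round $\ge t-r$, so $j\in B(c,r)$. Since this holds for more than $M/4$ indices, it contradicts item 2.

A finite $T_{K-1}$ would therefore be at least $(r+1)(K-1)/2\ge T$, which is impossible. By (6), all responses vanish on block $K$, and Lemma 8 shows that the template is hard. ∎

### Watermarks for smooth local objectives

**Lemma 10.** *For every $u>0$ there are probability vectors $\nu_i$ supported on $B(i,9du)$ such that, for every $c$,*

$$\sum_j\min_{i\in B(c,u)}\nu_i(j)\ge\frac1{16},\qquad \sum_j\max_{i\in B(c,u)}\nu_i(j)\le16.$$

*Proof.* Take a maximal set of vertices with pairwise distances greater than $du$. On this set, let $\mu_i(j)$ be the probability vector proportional to $e^{-\operatorname{dist}(i,j)/u}$. Its normalizing constant is at least $e^{-d}$.

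A ball of radius $2^{m+1}du$ contains at most $2^{d(m+2)}$ points of the set. So the mass of $\mu_i$ outside $B(i,8du)$ is at most $\sum_{m\ge3}(2^{m+2}e^{1-2^m})^d<1/2$.

Let $\nu_i$ be $\mu_i$ conditioned on $B(i,9du)$. For $i\in B(c,u)$ we have $e^{-2}\mu_c\le\mu_i\le e^2\mu_c$. Thus $\nu_i\le2e^2\mu_c$ everywhere, and $\nu_i\ge e^{-2}\mu_c$ on $B(c,8du)$. Since $2e^2<16$, both claims follow. ∎

**Lemma 11.** *For every real $r>0$ with $v(r)\le n/2$,*

$$\mathcal E_{\rm loc}\gtrsim\min\Big\{\frac{L\Delta}{\ln(2n)},\ \frac{\alpha r}{d^2},\ \frac{n\zeta^2}{v(r)}\Big\}.$$

*Proof.* We may assume $\zeta>0$. Use the chain with $M=1$. Put $y_0=1$, $A=\Psi\circ\chi$, and

$$H(y,\beta)=F(y)+\sum_k\beta_kA(y_{k-1})\phi(y_k).$$

Setting $\beta_k=1$ removes link $k$. Direct differentiation shows that

$$\partial_{y_l}H\ne0\ \Longrightarrow\ |y_l|<1\ \text{ and }\ \max\{|y_{l-1}|,|y_l|\}>1/4.\tag{8}$$

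Steps 1–4 assume $v(r)\le c_0n$, for a small universal $c_0$. Step 5 removes this assumption.

**Step 1: construction.** Let $\rho=r/(9d^2)$ and $K=1+\lceil\max\{2T/\rho,\,2\ln n,\,4\}\rceil$. Call an integer $k$ a *target* if $(K-1)/2\le k\le K-1$.

For each integer $s\ge1$, apply Lemma 10 with $u=(s+1)\rho$, and put

$$S_{i,s}=\{(j,h):0<h\le\nu_i(j)\}\subset[n]\times\mathbb R.$$

These sets have measure one for the product of counting and Lebesgue measure. They cut their union into finitely many atoms of positive measure, which form a finite measure space $\Omega_s$.

For $\gamma\ge1$, doubling gives $v(\gamma r)\le(2\gamma)^dv(r)\le e^{\gamma d}v(r)$. So the number of sets $S_{i,s}$ containing a given atom is at most

$$v\big((s+1)r/d\big)\le e^{s+1}v(r).\tag{9}$$

For each target $k$ and $1\le l<k$, introduce a variable $z_{kl}:\Omega_{k-l}\to\mathbb R$. Block $l$ is $x_l=(y_l,(z_{kl})_k)$. The blocks are orthogonal, with Euclidean norms

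$$\|x_l\|^2=y_l^2+\sum_ka_{k-l}^2\int z_{kl}^2,\qquad a_s=4^{-s-1}.$$

Gradients refer to this inner product. For worker $i$, writing $s=k-l$, define $P_{k0}=1$ and

$$\begin{aligned}
Q_k&=1-\Psi\Big(64\sum_{l'\ge k}\|x_{l'}\|^2\Big),\\
P_{kl}&=\Psi\Big(16\int_{S_{i,s}}\chi(4z_{kl})\Big)\Big[1-\Psi\Big(\frac1{64}\int\chi(4z_{kl})\Big)\Big],\\
\psi_{kl}&=a_s^2\,\big[1-(1-P_{k,l-1})(1-P_{kl})\big]\int_{S_{i,s}}4\phi(z_{kl}/4).
\end{aligned}$$

Thus $Q_k$ detects that target $k$ has not been passed, and $P_{kl}$ detects a concentrated watermark near worker $i$. Set $\tilde y_0=1$ and

$$\tilde y_l=y_l+\sum_{\text{targets }k>l}Q_k\psi_{kl},\qquad \beta_k=Q_kP_{k,k-1},\qquad f_i=H(\tilde y,\beta),$$

with $\beta_k=0$ for non-targets. Then $|\tilde y_l-y_l|\le4\sum_sa_s^2=1/60$ and $|f_i|\lesssim K$. The oracle rounds $\nabla f_i$ in the coordinates $y_l$ and $z_{kl}(\omega)$, with arbitrarily small variance.

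**Step 2: smoothness.** Since $\chi\ge0$ has bounded second derivative, $(\chi')^2\lesssim\chi$. So wherever $\int\chi(4z_{kl})\le32$, both integrals in $P_{kl}$ have bounded gradients in $L^2(\Omega_s)$. Their Hessians are bounded multiplication operators. Elsewhere $P_{kl}$ vanishes locally. The integral in $\psi_{kl}$ also has bounded $L^2$ derivatives, because $S_{i,s}$ has measure one. In our norm this gives

$$|\psi_{kl}|\lesssim a_s^2,\qquad\|\nabla\psi_{kl}\|\lesssim a_s,\qquad\|\nabla^2\psi_{kl}\|\lesssim1.$$

The first two derivatives of $Q_k$ and $\beta_k$ are $O(1)$.

Fix $x$, and let $m\ge0$ be the last index with $|y_m|\ge1/8$. Near $x$ we have $Q_k=0$ for $k\le m$. Also $|\tilde y_l|<1/4$ for $l>m$, so $H$ ignores all arguments with index above $m+1$. Therefore only $\beta_{m+1}$ and the *live* pairs $(k,l)$, those with $l\le m+1\le k$, affect $f_i$ near $x$. At most $s+1$ live pairs have $k-l=s$.

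Discard the other terms and apply the chain rule. As a function of $(y,\beta_{m+1})$, $H$ has bounded partial derivatives and bounded Hessian. The inner map has bounded Jacobian, because $\sum_s(s+1)a_s<\infty$. The parts of $\nabla^2(Q_k\psi_{kl})$ that contain a derivative of $Q_k$ are $O(a_s)$, so their sum is bounded as well.

The remaining terms are $(\partial_{y_l}H)\,Q_k\nabla^2\psi_{kl}$. Each is $O(1)$, and each variable $z_{kl}$ occurs in at most two of them. Hence $\|\nabla^2f_i\|\lesssim1$.

**Step 3: outer variance.** Call a live pair *active for $i$* if $P_{k,l-1}>0$ or $P_{kl}>0$. A nonnegative smooth function has zero gradient at its zeros. So $\psi_{kl}$ and its gradient vanish for inactive pairs. Likewise, $\beta_{m+1}$ and its gradient vanish unless $(m+1,m)$ is active. It follows that

$$\|\nabla f_i(x)-\nabla F(y)\|\lesssim\sum_{(k,l)\text{ active for }i}a_{k-l}.$$

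For $l\ge1$, the inequality $P_{kl}>0$ requires $\int_{S_{i,s}}\chi(4z_{kl})>1/64$ and $\int\chi(4z_{kl})<32$. Summing over $i$ and using (9), it holds for at most $2048\,e^{s+1}v(r)$ workers.

So a pair with $l\ge2$ is active for $O(e^sv(r))$ workers. The same is true for $l=1$, since then $n\le e^k=e^{s+1}$. Minkowski's inequality gives

$$\Big(\frac1n\sum_i\|\nabla f_i-\nabla F\|^2\Big)^{1/2}\lesssim\sum_{s\ge1}(s+1)4^{-s}e^{s/2}\sqrt{\frac{v(r)}n}\lesssim\sqrt{\frac{v(r)}n}.$$

The outer variance is therefore $O(v(r)/n)$. Choose $c_0$ small enough that also $\|\nabla f-\nabla F\|\le1/4$ everywhere.

**Step 4: hardness.** Fix a span run. Let $T_0=0$, and let $T_l$ now be the first round in which a query is nonzero in some block $\ge l$. Suppose that $T_{K-1}<T$, and let $k$ minimize $T_l-\rho l$ over $0\le l\le K-1$. Then

$$-\rho k\le T-\rho(K-1)\le-\rho(K-1)/2,$$

so $k$ is a target. Moreover $T_k-T_l\le\rho(k-l)$ for all $l<k$.

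Let $(c,T_k)$ be a call whose query is nonzero in a block $\ge k$. Let $S_s^-$ and $S_s^+$ be the intersection and union of the sets $S_{i,s}$ over $i\in B(c,(s+1)\rho)$. By Lemma 10, their measures are at least $1/16$ and at most $16$, respectively. Let $E$ be the subspace defined by

$$x_l=0\quad(l\ge k),\qquad z_{kl}=y_l\text{ on }S^-_{k-l}\ \text{ and }\ z_{kl}=0\text{ off }S^+_{k-l}\quad(1\le l<k).$$

We show by induction that every response preceding $(c,T_k)$ lies in $E$. The query at $(c,T_k)$ then lies in $E$, which is a contradiction.

Consider a call $(i,t)\prec(c,T_k)$. By induction its query $x$ lies in $E$. Thus $Q_k=1$, $\nabla Q_k=0$, and $\tilde y_l=0$ for $l\ge k$. For $0\le l<k$,

$$|y_l|\ge1/8\ \Longrightarrow\ \operatorname{dist}(i,c)\le\rho(k-l)\ \text{ and }\ P_{kl}=1.\tag{10}$$

The distance bound holds because $t\ge T_l$. For $l\ge1$ it gives $S^-_{k-l}\subset S_{i,k-l}$. Since $\chi(4z_{kl})$ equals $1$ on $S^-_{k-l}$ and $0$ off $S^+_{k-l}$, both factors of $P_{kl}$ equal $1$.

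We now examine each term of

$$\nabla f_i=\sum_l(\partial_{y_l}H)\,\nabla\tilde y_l+\sum_{k'}A(\tilde y_{k'-1})\phi(\tilde y_{k'})\,\nabla\beta_{k'}.$$

Two kinds of vectors lie in $E$ automatically. Each $\nabla Q_{k'}$ does, because it is a multiple of the restriction of $x$ to blocks $\ge k'$. So does any vector supported on the variables $z_{k'l}$ with $k'\ne k$ and $l<k$. This handles the terms of the second sum with $k'<k$, and those with $k'\ge k$ have coefficient zero. For the first sum there are three cases.

- If $l>k$, the coefficient is zero by (8).
- If $l=k$, the coefficient is $-(1-\beta_k)A(\tilde y_{k-1})$. When $A(\tilde y_{k-1})\ne0$ we have $|y_{k-1}|\ge1/8$, and (10) gives $\beta_k=1$. So the coefficient is zero.
- If $l<k$ and the coefficient is nonzero, then (8) gives $|y_l|\le2$, and (10) applies to $l-1$ or to $l$. So $S_s^-\subset S_{i,s}\subset S_s^+$ for $s=k-l$. The bracket in $\psi_{kl}$ takes its maximum value $1$, and hence has zero gradient. The only nonzero components of $\nabla(y_l+Q_k\psi_{kl})$ are therefore $1$ in $y_l$ and $1_{S_{i,s}}\phi'(z_{kl}/4)$ in $z_{kl}$. The latter equals $1$ on $S_s^-$ and $0$ off $S_s^+$, so this vector lies in $E$. The other parts of $\nabla\tilde y_l$ are of the two kinds above.

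Rounding preserves $E$, which completes the induction.

Thus all queries vanish on blocks $K-1$ and $K$. By (8) and the form of $\nabla Q_{k'}$, all responses have $y_K=0$. Lemma 8 and Step 3 show that the template is hard. Lemma 7, with $\lambda^2\asymp n\zeta^2/v(r)$ and $K\lesssim d^2T/r+\ln(2n)$, gives the claim.

**Step 5: large balls.** If $v(r/2)\le c_0n$, apply the above with $r/2$. Otherwise some ball $W_0=B(c,r/2)$ has more than $c_0n$ workers, and $W_1=[n]\setminus B(c,r)$ has at least $n/2$. We use the classical alternating chain, without watermarks. Let $x=y$, $K=\lceil2T/r\rceil+1$, and

$$f_i=H(y,\beta),\qquad \beta_k=Q_k(1-b_{ik}),\qquad b_{ik}=\frac{n\,1[i\in W_{k\bmod2}]}{|W_{k\bmod2}|}\quad(1\le k\le K).$$

The oracle again rounds $\nabla f_i$. Here $f=F$. As in Step 2, only one $\beta_k$ matters near any point. So the local Hessians are $O(1)$, and the outer variance is $O(1)=O(v(r)/n)$.

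If a query vanishes in coordinates $\ge k$, the gradient vanishes beyond coordinate $k$ and equals $-b_{ik}A(y_{k-1})$ in coordinate $k$. Suppose that some response is nonzero in coordinate $k$. Among its call and the calls preceding it, take an earliest one whose response is nonzero in a coordinate $\ge k$. That call is made in $W_{k\bmod2}$, and its query has $y_{k-1}\ne0$.

Iterating, a response with $y_K\ne0$ requires $K$ calls, each preceding the next, that alternate between $W_0$ and $W_1$. They span more than $(K-1)r/2\ge T$ rounds, which is impossible. The template is hard, and Lemma 7 applies. ∎

**Proof of Theorem 2.** The upper bound is Lemma 6. Lemma 9 with all $b^j=\mathbf 1^\top$ gives, for every heterogeneity model and integer $r\ge0$,

$$\mathcal E\ge\mathcal E_{\rm loc}\gtrsim\min\Big\{L\Delta,\ \alpha(r+1),\ \frac{\sigma^2}{r\,v(r)}\Big\},\tag{11}$$

where the last entry is omitted for $r=0$.

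Take $r=\lfloor\mathcal R/(4\alpha)\rfloor$, so that $\alpha(r+1)>\mathcal R/4$. If $r=0$, then (11) suffices. Otherwise $V(2r)\ge\mathcal R-2\alpha r\ge\mathcal R/2$. If the first term of $V(2r)$ is at least $\mathcal R/4$, then (11) again suffices.

In the remaining case, $\epsilon^2:=\zeta^2(n/v(2r)-1)\ge\mathcal R/4$. Let $b^j$ equal $0$ on $B(j,2r)$ and $n/(n-|B(j,2r)|)$ elsewhere. Then

$$\frac{\epsilon^2}n\sum_i(b_i^j-1)^2=\frac{\epsilon^2|B(j,2r)|}{n-|B(j,2r)|}\le\zeta^2.$$

The left side of (5) is zero, because $\operatorname{dist}(i,j)\le2r$ for $i,j\in B(c,r)$. Lemma 9 completes the proof. ∎

**Proof of Theorem 3.** The upper bound is Lemma 6. Take $r=\lfloor\mathcal R/(2\alpha)\rfloor$. As above, (11) suffices unless $r\ge1$ and $\zeta^2(n/v(r)-1)\ge\mathcal R/4$.

In that case $v(r/2)\le n/2$. If $\mathcal R\ge4\zeta^2$, this is immediate. If $G$ is vertex-transitive and $v(r/2)>n/2$, any two balls of radius $r/2$ intersect. Then $v(r)=n$, a contradiction.

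Apply Lemma 11 with radius $r/2$, using $\alpha r\ge\mathcal R/4$ and $n\zeta^2/v(r/2)\ge\mathcal R/4$. ∎

**Proof of Corollary 4.** Both terms of (2) are nonincreasing in $r$. So $\mathcal R$ is within a factor of two of the sum of the two minima obtained by keeping one term at a time. On the torus, $v(r)\asymp\min\{r^p,n\}$ for $r\ge1$.

Minimizing $\alpha r+\sigma^2/(rn)+\sigma^2/r^{p+1}$ gives the first three terms of the stated rate. For the other minimum, radii with $v(r)\le n/2$ give $\alpha r+n\zeta^2/r^p$, up to constants. All other radii cost at least a constant times $\alpha n^{1/p}$, and $r=\operatorname{diam}(G)$ attains this order. This minimum is therefore of the order of $\alpha$ plus the last term.

Now apply Theorems 2 and 3, with $d$ bounded in terms of $p$. Solving for $T$ at $p=1$ gives (1). ∎

**Proof of Theorem 5.** The upper bound is Lemma 6. Let $r=\lfloor\mathcal R/(22d\alpha)\rfloor$. If $r=0$, use (11). Otherwise put $R=11dr$ and $\epsilon^2=\mathcal R/4$, so that $V(R)\ge\mathcal R/2>\epsilon^2$.

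We claim that for each worker $k$ there is $h^k\in\mathcal C_1$ with

$$R\sum_{i\in B(k,R)}(\epsilon+h_i^k)^2<\sigma^2.$$

If not, the restriction of the convex set $\epsilon\mathbf 1^\top+\mathcal C_1$ to $B(k,R)$ misses the open Euclidean ball of radius $\sigma/\sqrt R$. Separation and the symmetry of $\mathcal C_1$ then give a vector $w\ne0$ supported on $B(k,R)$ with

$$\epsilon\,\mathbf 1^\top w\ge\operatorname{bias}(w)+\sigma\|w\|/\sqrt R>0.$$

Normalizing to $\mathbf 1^\top w=1$ yields $V(R)\le\epsilon^2$, a contradiction.

Take $\nu_j$ from Lemma 10 with $u=r$, and set $\epsilon b^j=\epsilon\mathbf 1^\top+\sum_k\nu_j(k)h^k$. By convexity, $\epsilon(b^j-\mathbf 1^\top)\in\mathcal C_1$.

Fix $c$, and let $\bar\nu(k)=\max_{j\in B(c,r)}\nu_j(k)$. Whenever $\bar\nu(k)>0$, we have $B(c,r)\subset B(k,R)$. Jensen's inequality gives

$$r\sum_{i\in B(c,r)}\max_{j\in B(c,r)}(\epsilon b_i^j)^2\le r\sum_k\bar\nu(k)\sum_{i\in B(k,R)}(\epsilon+h_i^k)^2\le\frac{16r\sigma^2}{R}\le2\sigma^2.$$

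So (5) holds. Since $\alpha(r+1)>\mathcal R/(22d)$, Lemma 9 gives $\mathcal E\gtrsim\min\{L\Delta,\mathcal R/d\}$. ∎
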